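\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bI}{\bar{\mathcal{I}}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nF}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\nO}[1]{\Vert#1\Vert_{2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
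\DeclareMathOperator{\Cov}{Cov}

\title{\bf On minimax estimation of the mean reversion matrix for the subcritical $\mathit{AD}(1,n)$ model in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the $n\times n$ mean reversion matrix of the subcritical affine diffusion $\mathit{AD}(1,n)$, observed with a small step $\Delta$ up to time $T$. The volatility factor is a fixed stationary Cox--Ingersoll--Ross process with Feller index $\nu$, and the other coefficients range over a bounded, uniformly stable and non-degenerate class. For every $\nu>0$ we determine the minimax rate in probability for the Frobenius loss, jointly in $n$, $T$ and $\Delta$. The bounds match up to constants once $T$ exceeds a threshold that depends on the confidence level but not on $n$ or $\Delta$. As $T\to\infty$, uniformly consistent estimation in normalized Frobenius norm is possible if and only if $n=o(T)$ when $\nu\geq1$, and if and only if $n=o(T\Delta^{-(1-\nu)^2/(3-\nu)})$ when $\nu<1$. A weighted conditional least squares estimator attains the rate without knowledge of $\nu$. In contrast, the error of the unweighted estimator diverges whenever $n$ is much larger than $T$ and much smaller than the sample size.
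\end{abstract}

\section{Introduction}
Affine diffusions \cite{DFS} are Markov processes whose drift and covariance are affine functions of the state. In the $\mathit{AD}(1,n)$ model of Ben Alaya, Dahbi and Fathallah \cite{BDF1,BDF2}, $n$ interacting mean reverting coordinates share one Cox--Ingersoll--Ross (CIR) volatility factor:
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,\tilde\rho\dd B_t,
\end{cases}\qquad t\geq0.
\end{equation}
Here $B=(B^1,B^J)$ is a standard Brownian motion in $\R\times\R^n$, $m,\kappa\in\R^n$, $\theta$ is an $n\times n$ matrix and $\tilde\rho=[\rho_{J1}\ \rho_{JJ}]$ is an $n\times(n+1)$ matrix. We write $\nu=2a/\rho_{11}^2$ for the Feller index. The factor $Y$ reaches zero if and only if $\nu<1$. The process is observed at the times $t_k=k\Delta$, $0\leq k\leq N$, and $T=N\Delta$. Our target is $\theta$, which contains all but $2n+2$ of the drift parameters.

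The conditional least squares estimator (CLSE) for \eqref{model} is studied in \cite{BDF2}, following the work of Overbeck and Ryd\'en \cite{OR} on the CIR process and of Bolyog and Pap \cite{BP} on two-factor models. In the subcritical case, \cite[Theorem 4.1]{BDF2} gives asymptotic normality at the rate $\sqrt T$ for fixed $n$ and every $\nu$, provided that $T\to\infty$ and $N\Delta^2\to0$. We ask how much better any estimator can be, and how large $n$ can be for a given sample.

Two lines of work bear on these questions. The first concerns the scalar CIR process. Under continuous observation, the parameter $a$ can be estimated faster than $\sqrt T$ when $\nu\leq1$, see Overbeck \cite{Ov} and Ben Alaya and Kebaier \cite{BK}. Under high frequency observation, local asymptotic normality at the rate $\sqrt T$ was proved for large $\nu$ by Ben Alaya, Kebaier and Tran \cite{BKT} and for all $\nu>1$ by Ning \cite{Ning}; see also \cite{NS}. The second line concerns high-dimensional Ornstein--Uhlenbeck processes whose noise does not depend on the state. Upper and lower bounds are known for sparse drift matrices \cite{GM,DS}, there are extensions to discrete observations \cite{APP,DJ}, and low rank matrices are treated in \cite{MPP}. In these works the squared Frobenius error is governed by the number of free parameters divided by $T$, up to logarithms, and a finer grid serves to recover the continuous time rate. We know of no corresponding result for a volatility that degenerates.

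In this paper we find the minimax rate jointly in $(n,T,\Delta)$. We assume that $Y$ is stationary, that $\Delta$ is below a constant, and that the coefficients of $X$ lie in the bounded, stable and non-degenerate class \eqref{class}. At any confidence level, and for $T$ larger than a constant depending on that level, the smallest achievable value of $\frac1n\nF{\hat\theta-\theta}^2$ is of the order of the minimum of $1$ and
\begin{equation}\label{rates}
\begin{cases}
\dfrac nT,&\nu>1,\\[8pt]
\dfrac{n}{T\log(1/\Delta)}+\Big(\dfrac nT\Big)^2,&\nu=1,\\[8pt]
\Delta^{1-\nu}\Big[\dfrac nT+\Big(\dfrac nT\Big)^{\frac{3-\nu}{1-\nu}}\Big],&\nu<1.
\end{cases}
\end{equation}
The lower bound is Theorem \ref{thm:lower} and the upper bound is Theorem \ref{thm:upper}. Neither needs a condition on $N\Delta^2$.

For fixed $n$, $T\to\infty$ and $\Delta\to0$, the rate obtained for $\theta$ in \cite{BDF2} is therefore optimal exactly when $\nu>1$. The main point, however, is the role of the dimension. Below the Feller boundary the whole matrix can be estimated, with no sparsity assumption, on a horizon much shorter than $n$. On a fixed, sufficiently long horizon, the necessary and sufficient sample size is
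\[
N\gg n^{(3-\nu)/(1-\nu)^2},
\]
which reads $N\gg n^{10}$ for $\nu=\frac12$. The CLSE of \cite{BDF2} cannot reach this regime: Theorem \ref{thm:clse} shows that its loss is at least of order $(n/T)^2$ when $T\ll n\ll N$.

The exponent has the following explanation. Let $\alpha=1-\nu>0$. About $T\Delta^{-\alpha}$ observations fall at times when $Y$ is of order $\Delta$, and each of them measures the drift of $X$ with noise of order one per coordinate. This count gives the term $\Delta^{\alpha}n/T$. But these times are clustered. They are covered by about $Th^{-\alpha}$ intervals of length $h$, and on such an interval each coordinate of $X$ moves by about $h$. If $T<n$ and $h$ is a large multiple of $(T/n)^{1/\alpha}$, the informative regressors are thus close to a random subspace of dimension at most $n/2$. In the orthogonal directions the information is reduced by the factor $h^2$.

Since these directions depend on the data, the expected Fisher information does not detect them. We apply the van Trees argument \cite{GL} conditionally on the data, an idea that goes back to \cite{BMZ,BFOC}, and only along the weak directions. For the upper bound we use inverse variance weights, as in \cite{WW,BS,OR}, and the log-determinant recursion of Lai and Wei \cite{LW}. To bound the Gram matrix from below, we combine a block small-ball estimate in the spirit of \cite{SMTJR} with an integration over a Gaussian direction; related smoothing arguments appear in \cite{Ol,Mo}. The cluster structure, used at all scales, controls the determinant that this integration produces. This is why no logarithmic factor is lost.

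Section \ref{sec:prelim} fixes the notation and the assumptions. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} treats the weighted and the unweighted CLSE. The two appendices contain moment results and the facts that we need about the CIR process.

\section{Preliminary}\label{sec:prelim}
We write $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. The Euclidean norm is $|\cdot|$, the operator and Frobenius norms are $\nO\cdot$ and $\nF\cdot$, the identity matrix is $\Id$, and $\succeq$ is the usual order on symmetric matrices. We denote by $(\F_t)$ the augmented filtration of $(Y_0,B)$ and by $\F^Y$ the $\sigma$-algebra generated by the whole path of $Y$. Note that $B^J$ is independent of $\F^Y$. The symbols $\P_y$ and $\E_y$ refer to the CIR process started at $y$.

The following assumptions are in force throughout. The numbers $a,b,\rho_{11}>0$ and $R\geq2$ are fixed. The variable $Y_0$ is independent of $B$ and has the invariant gamma law, and $X_0=x_0$. The parameter $\vartheta=(x_0,m,\kappa,\theta,\tilde\rho)$ belongs to the class $\Theta_n$ defined by
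\begin{equation}\label{class}
\begin{gathered}
|x_0|\vee|m|\vee|\kappa|\vee\nF{\tilde\rho}\leq R\sqrt n,\qquad \rho_{JJ}\rho_{JJ}\tp\succeq R^{-2}\Id,\\
\nO\theta\leq R,\qquad \nO{e^{-t\theta}}\leq Re^{-t/R}\quad\text{for all }t\geq0.
\end{gathered}
\end{equation}
Finally, $n\geq1$, $0<\Delta\leq1/(16R)$ and $T=N\Delta\geq1$. Positive constants $c,C$ depend only on $(a,b,\rho_{11},R)$ and may change between occurrences. Constants with the index $\delta$ may also depend on $\delta\in(0,1)$. Unless otherwise stated, sums over $k$ run from $0$ to $N-1$.

With $\alpha=1-\nu$, we define
\begin{equation}\label{info}
\cI=\begin{cases}
T,&\nu>1,\\
T\big(\log(1/\Delta)\wedge\frac Tn\big),&\nu=1,\\
T\Delta^{-\alpha}\big(1\wedge\frac Tn\big)^{2/\alpha},&\nu<1,
\end{cases}
\qquad \bI=n+\cI,\qquad \psi=\sqrt{n/\bI}.
\end{equation}
The quantity \eqref{rates} lies between $n/\cI$ and $2n/\cI$. Since $\cI\geq T$ when $T\geq n$, we always have $T\leq\bI$.

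The regressors, the weights and the Gram matrix are
\[
K_t=(1,-Y_t,-X_t\tp)\tp\in\R^{n+2},\qquad w_k=\frac{\Delta}{Y_{t_k}+\Delta},\qquad G=\sum_kw_kK_{t_k}K_{t_k}\tp .
\]
We also put $\bar Y_k=\int_{t_k}^{t_{k+1}}Y_s\dd s$ and $g(\theta)=\Delta^{-1}(\Id-e^{-\Delta\theta})$. The exponential series shows that $\theta\mapsto g(\theta)-\theta$ is Lipschitz for the Frobenius norm on $\{\nO\theta\leq R\}$, with constant $e^{\Delta R}-1\leq\frac12$. On this set we therefore have
\begin{equation}\label{bilip}
\tfrac12\nF{\theta-\theta'}\leq\nF{g(\theta)-g(\theta')}\leq\tfrac32\nF{\theta-\theta'}.
\end{equation}

For $h\in(0,1]$, we call the intervals $[ih,(i+1)h)$, $i=0,1,\ldots$, the $h$-cells. At most $2T/h$ of them meet $[0,T)$. We denote by $u_h(k)$ the first observation time in the $h$-cell that contains $t_k$.

We shall twice use the following fact. For vectors $z_k$, a subspace $\mathcal V$ and $s>0$,
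\begin{equation}\label{count}
\#\Big\{\text{eigenvalues of }\sum_kz_kz_k\tp\text{ larger than }s\Big\}\leq\dim\mathcal V+\frac1s\sum_k\operatorname{dist}(z_k,\mathcal V)^2 .
\end{equation}
Indeed, if there are $j$ such eigenvalues, the span of their eigenvectors meets $\mathcal V^\perp$ in dimension at least $j-\dim\mathcal V$, and it suffices to take the trace over this intersection.

\section{Lower bound based on discrete time observations}\label{sec:lower}
\subsection{Stochastic analysis for the $\mathit{AD}(1,n)$ process}
We first show that the weighted regressors are close to a random subspace of small dimension. Put $\omega=2/\alpha$ if $\nu<1$ and $\omega=1$ otherwise.

\begin{proposition}\label{prop:lowrank}
For every $q\geq1$ there are vectors $\tilde K_0,\ldots,\tilde K_{N-1}$ with the following properties. Each $\tilde K_k$ is a function of the observations up to time $t_k$, and this function does not depend on $\vartheta$. If $\mathcal V$ denotes their span, then for all $\vartheta\in\Theta_n$
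\begin{equation}\label{lowrank}
\E(\dim\mathcal V)\leq\frac{Cn}{q},\qquad \E\Big(\sum_kw_k|K_{t_k}-\tilde K_k|^2\Big)\leq Cq^{\omega}n\bI .
\end{equation}
Consequently,
\begin{equation}\label{logdet}
\E\big(\log\det(\Id+G/\bI)\big)\leq Cn.
\end{equation}
\end{proposition}

\begin{proof}
For $\ell\in(0,1]$ let $\Phi(\ell)=\E\big((1+Y_0)^2/(Y_0+\ell)\big)$. From the gamma density, $\Phi(\ell)$ is at most $C$ if $\nu>1$, at most $C\log(e/\ell)$ if $\nu=1$, and at most $C\ell^{-\alpha}$ if $\nu<1$. We have $\one_{\{y>\ell\}}/(y+\Delta)\leq2/(y+(\ell\vee\Delta))$. Hence Lemma \ref{lem:moments} and stationarity give, for $0\leq\ell\leq h\leq1$ with $h>0$,
\begin{align}
\sum_k\E\big(w_k\one_{\{Y_{t_k}>\ell\}}|K_{t_k}|^2\big)&\leq CnT\,\Phi(\ell\vee\Delta),\label{far}\\
\sum_k\E\big(w_k\one_{\{\ell<Y_{t_k}\leq h\}}|K_{t_k}-K_{u_h(k)}|^2\big)&\leq CnTh^2\,\Phi(\ell\vee\Delta).\label{near}
\end{align}
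Note also that $Y_{t_k}>0$ almost surely.

\emph{Case $\nu>1$.} Take $\tilde K_k=0$ and use \eqref{far} with $\ell=0$.

\emph{Case $\nu<1$.} Let $h=(qT/n)^{1/\alpha}$. If $h\geq1$, then $T\Delta^{-\alpha}\leq q^{\omega}\cI$, and $\tilde K_k=0$ works again. If $h<1$, take $\tilde K_k=\one_{\{Y_{t_k}\leq h\}}K_{u_h(k)}$. The dimension of $\mathcal V$ is at most the number of $h$-cells meeting $[0,T)$ in which $Y$ visits $[0,h]$. By \eqref{hit} with $\ell=h$, its expectation is at most $CTh^{-\alpha}=Cn/q$. By \eqref{far} with $\ell=h$ and \eqref{near} with $\ell=0$, the second expectation in \eqref{lowrank} is at most
\[
Cn\big(Th^{-\alpha}+Th^2\Delta^{-\alpha}\big)=Cn\big(n/q+q^\omega\cI\big).
\]

\emph{Case $\nu=1$.} Let $L=q(1\vee\frac Tn)$ and $h_j=\exp(-2^jL)$ for $j\geq0$, so that $h_{j+1}=h_j^2$. Take $\tilde K_k=0$ if $Y_{t_k}>h_1$, and $\tilde K_k=K_{u_{h_j}(k)}$ if $h_{j+2}<Y_{t_k}\leq h_{j+1}$. By \eqref{hit}, the probability that $Y$ visits $[0,h_{j+1}]$ in a given $h_j$-cell is at most $Ch_j/(2^jL)$. Thus
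\[
\E(\dim\mathcal V)\leq C\sum_{j\geq0}\frac{T}{2^jL}\leq\frac{Cn}q .
\]
By \eqref{far} and \eqref{near}, the second expectation in \eqref{lowrank} is at most
\[
CnT\Big(\Phi(h_1\vee\Delta)+\sum_{j\geq0}h_j^2\,\Phi(h_{j+2})\Big)\leq CnT\big(L\wedge\log(1/\Delta)\big)\leq Cqn\bI .
\]

It remains to prove \eqref{logdet}. Let $j(s)$ be the number of eigenvalues of $G$ larger than $s\bI$. For $s\geq1$, relations \eqref{count} and \eqref{lowrank} with $q=s^{1/(1+\omega)}$ give $\E(j(s))\leq Cns^{-1/(1+\omega)}$. For $s<1$ we have $j(s)\leq3n$. We conclude with the identity $\log\det(\Id+G/\bI)=\int_0^\infty j(s)(1+s)^{-1}\dd s$.
\end{proof}

\subsection{The minimax lower bound}
\begin{theorem}\label{thm:lower}
Under the assumptions of Section \ref{sec:prelim}, for every $\delta\in(0,1)$ there is $c_\delta>0$ such that every estimator $\tilde\theta$ based on $(Y_{t_k},X_{t_k})_{0\leq k\leq N}$ satisfies
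\[
\sup_{\vartheta\in\Theta_n}\P\Big(\frac1{\sqrt n}\nF{\tilde\theta-\theta}\geq c_\delta\psi\Big)\geq1-\delta .
\]
This remains true if the path $(Y_t)_{t\leq T}$ is also observed and the supremum is restricted to $x_0=m=\kappa=\rho_{J1}=0$, $\rho_{JJ}=\Id$ and $\nO{\theta-\Id}\leq\frac12$.
\end{theorem}

\begin{proof}
We work in the restricted model, with the path of $Y$ included in the data.

\emph{Step 1: the prior.} We use the parameter $A=g(\theta)$, with $\nO{A-\Id}\leq\frac14$. Then $\nO{\Delta A}<\frac18$, and $\theta=-\Delta^{-1}\log(\Id-\Delta A)$ satisfies $\nO{\theta-A}\leq\Delta\nO A^2\leq\frac14$. Hence $\nO{\theta-\Id}\leq\frac12$, $\nO{e^{-t\theta}}\leq e^{-t/2}$ and $\vartheta\in\Theta_n$.

Let $\chi$ be equal to $1$ on $[0,\frac18]$, equal to $0$ on $[\frac14,\infty)$ and affine in between. We give $A$ the Lipschitz, compactly supported density
\[
\pi(A)\propto\chi(\nO{A-\Id})^2\exp\big(-512\,n\nF{A-\Id}^2\big).
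\]
An $n\times n$ matrix with independent $\mathcal N(0,1/(1024n))$ entries has expected operator norm at most $\frac1{16}$. By Markov's inequality, the cut-off keeps at least half of the Gaussian mass. Moreover $A\mapsto\chi(\nO{A-\Id})$ is $8$-Lipschitz, and $\nF{A-\Id}\leq\sqrt n$ on the support of $\pi$. It follows that
\begin{equation}\label{prior}
\int\nF{\nabla\log\pi}^2\,\pi\dd A\leq Cn^3 .
\end{equation}
In the rest of the proof, $\P$ and $\E$ refer to the joint law of $A$ and the data.

\emph{Step 2: the likelihood.} Given $A$ and $Y$, the vectors $e_k=X_{t_{k+1}}-(\Id-\Delta A)X_{t_k}$ are independent with laws $\mathcal N(0,\bar Y_k\Sigma_k)$, where
\[
\Sigma_k=\frac1{\bar Y_k}\int_{t_k}^{t_{k+1}}Y_s\,e^{-(t_{k+1}-s)\theta}e^{-(t_{k+1}-s)\theta\tp}\dd s .
\]
With $P_k=\Sigma_k^{-1}$, the log-likelihood is, up to a term free of $A$,
\[
\mathcal L(A)=-\frac12\sum_k\Big(\tr\log\Sigma_k+\frac{e_k\tp P_ke_k}{\bar Y_k}\Big).
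\]

We need bounds on the derivatives of $P_k$ and $\log\Sigma_k$ that do not depend on $n$. For $s\in[0,1]$ we have $e^{-s\Delta\theta}=\sum_j\binom sj(-\Delta A)^j$, with $|\binom sj|\leq1$. Thus $\Sigma_k-\Id$ is a series of words in $\Delta A$ and $\Delta A\tp$ with scalar coefficients, and it is majorized by the power series $(1-z)^{-2}-1$. This majorant equals $\frac79<1$ at $z=\frac14$. Hence $P_k$ and $\log\Sigma_k$ are series of the same kind, in which the absolute values of the coefficients of the words of length $j$ sum to at most $C4^j$.

Since $\nO{\Delta A}<\frac18$, we get $\nO{P_k}\leq C$, and we may differentiate term by term in any direction $H$. The derivative $\partial_HP_k$ has the first of the forms
\begin{equation}\label{words}
\Delta\sum_i\varepsilon_iE_iH^\sharp E_i',\qquad \Delta^2\sum_i\varepsilon_iE_iH^\sharp E_i'H^\sharp E_i'',
\end{equation}
and both $\partial_H^2P_k$ and $\partial_H^2\log\Sigma_k$ have the second. Here each $H^\sharp$ is $H$ or $H\tp$, the scalars satisfy $\sum_i|\varepsilon_i|\leq C$, and the matrices $E_i,E_i',E_i''$ have operator norm at most one. Neither the scalars nor these matrices depend on $H$.

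\emph{Step 3: information in the weak directions.} Fix $q\geq1$ and take the vectors $\tilde K_k$ of Proposition \ref{prop:lowrank}. Keep the last $n$ coordinates of each of them, and let $\Pi$ be the orthogonal projection of $\R^n$ onto the orthogonal complement of the resulting vectors. Then $\Pi$ is a function of the data, and
\begin{equation}\label{Pi}
|\Pi X_{t_k}|\leq|K_{t_k}-\tilde K_k|,\qquad\P(\rank\Pi<n/2)\leq C/q .
\end{equation}
Let $\mathcal H$ be an orthonormal basis of the space of matrices $\{H:H=H\Pi\}$, which has dimension $n\rank\Pi$. Let $\nabla_\Pi$ denote the gradient along this space. We have
\begin{multline*}
-\partial_H^2\mathcal L=\sum_k\Big\{\frac12\tr\partial_H^2\log\Sigma_k\\
+\frac1{\bar Y_k}\Big(\Delta^2(HX_{t_k})\tp P_kHX_{t_k}+2\Delta(HX_{t_k})\tp(\partial_HP_k)e_k+\frac12e_k\tp(\partial_H^2P_k)e_k\Big)\Big\}.
\end{multline*}
By Bessel's inequality, $\sum_{H\in\mathcal H}|H^\sharp x|^2\leq n|x|^2$ for all $x\in\R^n$. Together with \eqref{words} and the Cauchy--Schwarz inequality, this gives
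\[
\sum_{H\in\mathcal H}|\tr\partial_H^2\log\Sigma_k|\leq Cn^2\Delta^2,\qquad
\sum_{H\in\mathcal H}\Big(|(\partial_HP_k)e_k|^2+|e_k\tp(\partial_H^2P_k)e_k|\Big)\leq Cn\Delta^2|e_k|^2 .
\]
As $HX_{t_k}=H\Pi X_{t_k}$, we deduce from \eqref{Pi} that
\[
\Big|\sum_{H\in\mathcal H}\partial_H^2\mathcal L\Big|\leq Cn\Delta^2\sum_k\Big(n+\frac{|e_k|^2}{\bar Y_k}+\frac{|K_{t_k}-\tilde K_k|^2}{\bar Y_k}\Big).
\]
The right-hand side no longer involves $\Pi$. For every value of $A$ we have $\E(|e_k|^2/\bar Y_k)\leq n$. Furthermore $K_{t_k}-\tilde K_k$ is $\F_{t_k}$-measurable, and $\E(\Delta^2/\bar Y_k\mid\F_{t_k})\leq Cw_k$ by \eqref{inverse}. Using \eqref{lowrank} and $N\Delta^2\leq T\leq\bI$, we obtain
\begin{equation}\label{hessian}
\E\Big|\sum_{H\in\mathcal H}\partial_H^2\mathcal L\Big|\leq Cq^\omega n^2\bI .
\end{equation}

Now fix the data, and let $f\propto\pi e^{\mathcal L}$ be the posterior density. Integration by parts gives
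\[
\int\big\langle\nabla_\Pi\mathcal L,\nabla_\Pi\mathcal L+\nabla_\Pi\log\pi\big\rangle f\dd A=-\int\sum_{H\in\mathcal H}\partial_H^2\mathcal L\;f\dd A .
\]
We use the inequality $|x+y|^2\leq2\langle x,x+y\rangle+|y|^2$ and average over the data. By \eqref{prior} and \eqref{hessian},
\begin{equation}\label{score}
\E\big(\nF{\nabla_\Pi\log f}^2\big)\leq Cq^\omega n^2\bI .
\end{equation}

\emph{Step 4: conclusion.} The Frobenius projection onto the convex set $\{\nO\theta\leq R\}$ does not increase the error, so we may assume that $\nO{\tilde\theta}\leq R$. Put $\tilde A=g(\tilde\theta)$. For $r>0$ and fixed data, consider the vector field
\[
\phi(A)=\frac{(A-\tilde A)\Pi}{\sqrt{r^2+\varrho^2}},\qquad\text{where }\varrho=\nF{(A-\tilde A)\Pi}.
\]
It takes its values in the span of $\mathcal H$, its norm is at most one, and
\[
\operatorname{div}\phi=\frac1{\sqrt{r^2+\varrho^2}}\Big(n\rank\Pi-\frac{\varrho^2}{r^2+\varrho^2}\Big)\geq0 .
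\]
If $\rank\Pi\geq n/2$ and $\nF{A-\tilde A}\leq r$, then $\operatorname{div}\phi\geq n^2/(6r)$. A second integration by parts gives $\E(\operatorname{div}\phi)=-\E\langle\phi,\nabla_\Pi\log f\rangle$. Hence \eqref{Pi} and \eqref{score} yield
\[
\P\big(\nF{A-\tilde A}\leq r\big)\leq\frac Cq+Cq^{\omega/2}\,\frac{r\sqrt{\bI}}{n}.
\]
Choose $q$ so that the first term is at most $\delta/2$. Then take for $r$ a small multiple of $n/\sqrt{\bI}=\sqrt n\,\psi$, so that the second term is at most $\delta/2$. The theorem follows from \eqref{bilip}, because the supremum over the parameter is at least the average under $\pi$.
\end{proof}

\section{Weighted and unweighted CLSE based on discrete time observations}\label{sec:upper}
By Lemma \ref{lem:residual}, the increments of $X$ satisfy an exact linear regression
\begin{equation}\label{regression}
X_{t_{k+1}}-X_{t_k}=\Delta\,\beta K_{t_k}+e_k,\qquad\E(e_k\mid\F_{t_k})=0,
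\end{equation}
where the last $n$ columns of the $n\times(n+2)$ matrix $\beta$ form $g(\theta)$. The weighted sum of squares $\sum_kw_k|X_{t_{k+1}}-X_{t_k}-\Delta\beta K_{t_k}|^2$ is minimized by
\begin{equation}\label{estimator}
\hat\beta=\frac1\Delta\Big(\sum_kw_k(X_{t_{k+1}}-X_{t_k})K_{t_k}\tp\Big)G^{-1},
\end{equation}
with the pseudo-inverse if $G$ is singular. Let $\hat A$ consist of the last $n$ columns of $\hat\beta$. The \emph{weighted CLSE} $\hat\theta$ is a measurable minimizer of $\nF{g(\theta')-\hat A}$ over $\{\nO{\theta'}\leq R\}$. Apart from the data, it uses only $\Delta$ and $R$.

\subsection{Stochastic analysis for the Gram matrix}
We write vectors of $\R^{n+2}$ as $v=(u,x)$ with $u\in\R^2$ and $x\in\R^n$. We first bound $v\tp Gv$ from below for a single $v$, and then for all $v$ at once.

\begin{proposition}\label{prop:smallball}
For every $\delta\in(0,1)$ there are $T_\delta\geq1$ and $c_\delta>0$ with the following property. If $T\geq T_\delta$ and $\cI\geq T_\delta n$, then there are a number $M\geq6n$ and an event $\Omega_0\in\F^Y$ with $\P(\Omega_0)\geq1-\delta$ such that $\sum_kw_k\geq c_\delta\cI$ on $\Omega_0$, and
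\begin{equation}\label{smallball}
\E\big(\one_{\Omega_0}e^{-v\tp Gv/2}\big)\leq\Big(1+\frac{c_\delta\cI|x|^2}{M}\Big)^{-M/2}
\end{equation}
for all $v=(u,x)$ and all $\vartheta\in\Theta_n$.
\end{proposition}

\begin{proof}
Put $\bar h=1/(8R)$. Let $h\leq\bar h$ be a positive multiple of $2\Delta$ and let $\ell\in[\Delta,1]$. Both are chosen in Step 2.

\emph{Step 1: the weight of a block.} With the notation of \eqref{transition}, set
\[
S=\sum_{h/2\leq t_k<h}\frac\Delta{Y_{t_k}+\ell},\qquad
\mu=\int_0^1\frac{z^{\nu-1}}{z+\ell/h}\dd z,\qquad
\Lambda=\sum_{0\leq t_k<h}\E\Big(\frac\Delta{\varsigma_{t_k}\gamma_\nu+\ell}\Big).
\]
The terms of $\Lambda$ decrease, the first one is at most $1$, and $\varsigma_t\geq ct$ on $[0,1]$. Comparison with an integral gives
\begin{equation}\label{Lambda}
\Lambda\leq1+C\,\E\big(\gamma_\nu^{-1}\log(1+\gamma_\nu h/\ell)\big).
\end{equation}
Let $y\leq h$ and $t\in[h/2,h]$. Keeping only the zero term of the Poisson mixture \eqref{transition}, we see that the density of $Y_t$ under $\P_y$ is at least $cz^{\nu-1}h^{-\nu}$ for $z\in(0,h]$. Hence $\E_y(S)\geq c\mu$. From any starting point, $Y_t$ is stochastically larger than $\varsigma_t\gamma_\nu$, so the Markov property gives $\E_y(S^2)\leq2\Lambda\E_y(S)$. Since $S\wedge\Lambda\geq S-S^2/(4\Lambda)$, we obtain
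\begin{equation}\label{truncated}
\E_y(S\wedge\Lambda)\geq c\mu,\qquad y\leq h.
\end{equation}

For $0\leq i<\lfloor T/(2h)\rfloor$, let $s_i=(2i+1)h$ and call $[s_i-h,s_i+h)$ the $i$-th block. Put
\[
V_i=\int_{s_i-h}^{s_i}Y_s\dd s,\qquad W_i=\sum_{s_i\leq t_k<s_i+h}w_k,\qquad
U_i=\one_{\{V_i\geq c_0h^2,\ Y_{s_i}\leq h\}}\Big(1\wedge\frac{W_i}\Lambda\Big).
\]
Here $c_0$ is a constant such that $\P(V_i\geq c_0h^2\mid Y_{s_i})\geq\frac12$. It exists by reversibility, \eqref{inverse} and Markov's inequality. Given $Y_{s_i}$, the variables $V_i$ and $W_i$ are independent, and $W_i$ is at least the time shift of $S$ by $s_i$. Also $\P(Y_{s_i}\leq h)\geq ch^\nu$. By \eqref{truncated},
\begin{equation}\label{M}
M:=\frac12\sum_i\E(U_i)\geq cTh^{\nu-1}\frac\mu\Lambda .
\end{equation}
We set $\Omega_0=\{\sum_iU_i\geq M\}$.

\emph{Step 2: choice of the scales.} Let $Q\geq1$. We claim that, if $T_\delta$ is large enough in terms of $Q$, then $h$ and $\ell$ can be chosen so that
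\begin{equation}\label{scales}
M\geq cQn,\qquad M\Lambda h^2\geq c_Q\cI,
\end{equation}
where $c$ does not depend on $Q$.

If $\nu>1$, take $h\in[\bar h/2,\bar h]$ and $\ell=1$. Then $\mu\geq c$ and $\Lambda\leq1$. As $T=\cI\geq Qn$, \eqref{scales} follows from \eqref{M}.

If $\nu=1$, take the same $h$ and $\ell=e^{-L}$ with $L=\log(1/\Delta)\wedge\frac T{Qn}$. Since $(T/n)^2\geq\cI/n\geq Q^2$, we have $L\geq1$. Then $\mu=\log(1+he^L)\geq hL$, and $\Lambda\leq CL^2$ by \eqref{Lambda}. Thus $M\geq cT/L\geq cQn$ and $M\Lambda h^2\geq cTL\geq c\cI/Q$.

If $\nu<1$, let $h_*=\bar h\,(1\wedge\frac T{Qn})^{1/\alpha}$. The assumption $\cI\geq T_\delta n$ implies $\Delta^\alpha\leq T/(T_\delta n)$, so $2\Delta\leq h_*$ for large $T_\delta$. Take $h\in[h_*/2,h_*]$ and $\ell=\Delta$. Then $\mu\geq c(h/\Delta)^\alpha$, and $\Lambda\leq C(h/\Delta)^\alpha$ by \eqref{Lambda}. Thus $M\geq cTh^{-\alpha}\geq cQn$ and $M\Lambda h^2\geq cT\Delta^{-\alpha}h^2\geq c_Q\cI$.

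\emph{Step 3: the probability of $\Omega_0$.} Divide the blocks into at most $2T$ consecutive groups of $\lceil1/(2h)\rceil$ blocks, the last group being possibly shorter. Each complete group has a duration between $1$ and $2$. Let $\bar U_j$ be the sum of the $U_i$ in the $j$-th group. By \eqref{mixing},
\[
\Var\Big(\sum_iU_i\Big)\leq C\sum_j\E(\bar U_j^2).
\]
If $\nu\geq1$, then $\bar U_j\leq C$, and Chebyshev's inequality gives $\P(\Omega_0^c)\leq C/M\leq C/Q$. If $\nu<1$, we use $U_i\leq\one_{\{Y_{s_i}\leq h\}}$ and the bound $\P_y(Y_t\leq h)\leq C(h/t)^\nu$, valid for $t\leq2$ and all $y$. This gives
\[
\E(\bar U_j^2)\leq Ch^{\nu-1}\Big(1+\sum_{1\leq i\leq1/h}i^{-\nu}\Big)\leq Ch^{-2\alpha},
\]
and hence $\P(\Omega_0^c)\leq CTh^{-2\alpha}/M^2\leq C/T$. We now fix $Q$, and then $T_\delta$, so that $M\geq6n$ and $\P(\Omega_0^c)\leq\delta$. On $\Omega_0$ we have $\sum_kw_k\geq\Lambda M\geq c_\delta\cI$.

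\emph{Step 4: the Gaussian estimate.} Let $\zeta_i=W_i^{-1}\sum_{s_i\leq t_k<s_i+h}w_k\,v\tp K_{t_k}$. By convexity, $v\tp Gv\geq\sum_iW_i\zeta_i^2$. Let $\mathcal G_t=\F^Y\vee\sigma(B^J_s,\,s\leq t)$. By \eqref{Xprime}, $\zeta_i$ is $\mathcal G_{s_i+h}$-measurable. Given $\mathcal G_{s_i-h}$, it is Gaussian with variance at least
\[
\int_{s_i-h}^{s_i}Y_s\,|\rho_{JJ}\tp\,\Psi_i(s)\tp x|^2\dd s,\qquad\text{where }
\Psi_i(s)=\frac1{W_i}\sum_{s_i\leq t_k<s_i+h}w_ke^{-(t_k-s)\theta}.
\]
We have $\nO{\Psi_i(s)-\Id}\leq e^{2\bar hR}-1\leq\frac12$, so this variance is at least $V_i|x|^2/(4R^2)$. A Gaussian variable $\zeta$ with any mean satisfies $\E(e^{-\zeta^2/2})\leq(1+\Var\zeta)^{-1/2}$. Since $W_iV_i\geq c_0\Lambda h^2U_i$ and $0\leq U_i\leq1$, it follows that
\[
\E\big(e^{-W_i\zeta_i^2/2}\mid\mathcal G_{s_i-h}\big)\leq\big(1+c\Lambda h^2U_i|x|^2\big)^{-1/2}\leq\big(1+c\Lambda h^2|x|^2\big)^{-U_i/2}.
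\]
The right-hand side is $\F^Y$-measurable. Successive conditioning and \eqref{scales} give \eqref{smallball}.
\end{proof}

\begin{proposition}\label{prop:gram}
For every $\delta\in(0,1)$ there are $T_\delta,c_\delta,C_\delta>0$ with the following property. If $T\geq T_\delta$ and $\cI\geq T_\delta n$, then there is a deterministic $\eta\in(0,1]$ such that $D=\diag(\eta\cI,\eta T,\cI,\ldots,\cI)$ satisfies, for all $\vartheta\in\Theta_n$,
\[
\P(G\succeq c_\delta D)\geq1-4\delta,\qquad\E\big(\log\det(\Id+D^{-1}G)\big)\leq C_\delta n .
\]
\end{proposition}

\begin{proof}
In this proof all constants may depend on $\delta$. We take $\Omega_0$ and $M$ from Proposition \ref{prop:smallball}.

\emph{Step 1: the first two coordinates and the determinant.} Let $G_0$ be the upper left $2\times2$ block of $G$. We have
\[
G_0\succeq\Delta\sum_k\frac1{1+Y_{t_k}}\begin{bmatrix}1&-Y_{t_k}\\-Y_{t_k}&Y_{t_k}^2\end{bmatrix},\qquad G_{22}\leq\Delta\sum_kY_{t_k}.
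\]
The first sum has expectation $T$ times a fixed positive definite matrix, and the second has expectation $Ta/b$. By \eqref{mixing}, all their entries have variance at most $CT$. So for large $T_\delta$, the event $\Omega_1=\{G_0\succeq cT\Id,\ G_{22}\leq CT\}$ has probability at least $1-\delta$. On this event, $G_{11}u_1^2\leq2u\tp G_0u+2G_{22}u_2^2\leq Cu\tp G_0u$. As $G_{11}=\sum_kw_k$, there is $c_1\in(0,1]$ such that, on $\Omega_0\cap\Omega_1$,
\begin{equation}\label{G0}
u\tp G_0u\geq c_1(\cI u_1^2+Tu_2^2),\qquad u\in\R^2.
\end{equation}

Since $\bI\leq2\cI$, relation \eqref{logdet} gives $\E(\log\det(\Id+G/\cI))\leq Cn$. Choose $C_1$ so that the event $\Omega_2=\{\det(\Id+G/\cI)\leq e^{C_1n}\}$ has probability at least $1-\delta$, and put $\eta=c_1e^{-C_1n}/4$. Fischer's determinant inequality, applied to separate the second coordinate, gives
\[
\det(\Id+D^{-1}G)\leq\eta^{-2}(1+G_{22}/T)\det(\Id+G/\cI).
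\]
This proves the second assertion. It also shows that $\det(\Id+D^{-1}G)\leq e^{Cn}$ on $\Omega_*=\Omega_0\cap\Omega_1\cap\Omega_2$.

\emph{Step 2: integration over the direction.} Let $s\geq1$ and $\mathcal B=\{(u,x):|x|^2\geq sM/\cI\}$. We integrate \eqref{smallball} over $\mathcal B$ with respect to the law $\mathcal N(0,sD^{-1})$ and obtain
\begin{equation}\label{mixture}
\E\Big(\one_{\Omega_0}\det(\Id+sD^{-1}G)^{-1/2}\;\mathcal N\big(0,(G+D/s)^{-1}\big)(\mathcal B)\Big)\leq(cs)^{-M/2}.
\end{equation}
Since $n+2\leq M/2$, the determinant is at most $s^{M/2}e^{CM}$ on $\Omega_*$. Let $\Omega'$ be the event that the lower right $n\times n$ block of $(G+D/s)^{-1}$ has an eigenvalue larger than $s/(2\cI)$. On $\Omega'$, the Gaussian measure of $\mathcal B$ in \eqref{mixture} is at least the probability that a standard normal variable exceeds $\sqrt{2M}$ in absolute value. This probability is at least $e^{-3M}$. Therefore $\P(\Omega_*\cap\Omega')\leq(C/s)^{M/4}$, and we fix a constant $s$ for which this is at most $\delta$.

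\emph{Step 3: removal of $D/s$.} Outside $\Omega'$ we have $v\tp(G+D/s)v\geq2\cI|x|^2/s$ for all $v$, that is,
\[
\cI|x|^2\leq s\,v\tp Gv+\eta(\cI u_1^2+Tu_2^2).
\]
On $\Omega_*$ we have $\nO G\leq e^{C_1n}\cI$, so $u\tp G_0u\leq2v\tp Gv+2e^{C_1n}\cI|x|^2$. By \eqref{G0} and the choice of $\eta$,
\[
\eta(\cI u_1^2+Tu_2^2)\leq\tfrac12v\tp Gv+\tfrac12\cI|x|^2 .
\]
The last two displays imply $v\tp Dv\leq(3s+2)\,v\tp Gv$ on $\Omega_*\setminus\Omega'$, an event of probability at least $1-4\delta$.
\end{proof}

\subsection{Optimality of the weighted CLSE}
\begin{theorem}\label{thm:upper}
Under the assumptions of Section \ref{sec:prelim}, for every $\delta\in(0,1)$ there are $T_\delta,C_\delta>0$ such that, whenever $T\geq T_\delta$,
\[
\sup_{\vartheta\in\Theta_n}\P\Big(\frac1{\sqrt n}\nF{\hat\theta-\theta}>C_\delta\psi\Big)\leq\delta .
\]
\end{theorem}

\begin{proof}
It suffices to obtain the bound $5\delta$. Take $T_\delta$ from Proposition \ref{prop:gram}. If $\cI<T_\delta n$, then $\psi\geq c_\delta$, and the claim follows from $\nF{\hat\theta-\theta}\leq2R\sqrt n$. So assume that $\cI\geq T_\delta n$, and let $D$ be as in that proposition. Put
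\[
z_k=\sqrt{w_k}\,K_{t_k},\qquad\xi_k=\frac{\sqrt{w_k}}\Delta e_k,\qquad\Xi_k=\sum_{j<k}\xi_jz_j\tp,\qquad\bar G_k=D+\sum_{j<k}z_jz_j\tp,
\]
and $F_k=\tr(\Xi_k\bar G_k^{-1}\Xi_k\tp)$. By Lemma \ref{lem:residual}, $\E(\xi_k\mid\F_{t_k})=0$ and $\E(|\xi_k|^2\mid\F_{t_k})\leq Cn$. The matrix $\bar G_{k+1}$ is $\F_{t_k}$-measurable, and $z_k\tp\bar G_{k+1}^{-1}z_k=1-\det\bar G_k/\det\bar G_{k+1}$. Hence
\[
\E(F_{k+1}\mid\F_{t_k})\leq\tr(\Xi_k\bar G_{k+1}^{-1}\Xi_k\tp)+Cn\,z_k\tp\bar G_{k+1}^{-1}z_k\leq F_k+Cn\log\frac{\det\bar G_{k+1}}{\det\bar G_k}.
\]
Summing over $k$, we get $\E(F_N)\leq Cn\,\E(\log\det(\Id+D^{-1}G))\leq C_\delta n^2$.

On the event $\{G\succeq c_\delta D\}$, we have $\hat\beta-\beta=\Xi_NG^{-1}$ and $G^{-1}\preceq C_\delta\bar G_N^{-1}$, and the lower right $n\times n$ block of $G^{-1}$ has operator norm at most $C_\delta/\cI$. On this event,
\[
\nF{\hat A-g(\theta)}^2\leq C_\delta F_N/\cI .
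\]
By \eqref{bilip} and the definition of $\hat\theta$, we also have $\nF{\hat\theta-\theta}\leq4\nF{\hat A-g(\theta)}$. Markov's inequality now gives $\frac1n\nF{\hat\theta-\theta}^2\leq C_\delta n/\cI\leq2C_\delta\psi^2$ with probability at least $1-5\delta$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Section \ref{sec:prelim}, consider a sequence of triples $(n,T,\Delta)$ with $T\to\infty$. There exist estimators with $n^{-1/2}\nF{\tilde\theta-\theta}\to0$ in probability, uniformly over $\Theta_n$, if and only if
\[
n=o(T)\quad\text{when }\nu\geq1,\qquad\qquad n=o\Big(T\Delta^{-\frac{(1-\nu)^2}{3-\nu}}\Big)\quad\text{when }\nu<1 .
\]
\end{corollary}

\begin{proof}
By Theorems \ref{thm:lower} and \ref{thm:upper}, such estimators exist if and only if $n/\cI\to0$. For $\nu\geq1$ this means $n/T\to0$. For $\nu<1$, let $r=(n/T)\Delta^{\alpha^2/(2+\alpha)}$. Then $n/\cI=(\Delta^\alpha n/T)\vee r^{(2+\alpha)/\alpha}$ and $\Delta^\alpha n/T\leq r$, so the condition is $r\to0$.
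\end{proof}

\subsection{Divergence of the unweighted CLSE}
Replacing every $w_k$ by $1$ in $G$ and in \eqref{estimator} gives the discrete CLSE $[\check m\ \check\kappa\ \check\theta]$ of \cite[Section 4]{BDF2}. The next result holds at every point of the parameter class.

\begin{theorem}\label{thm:clse}
Under the assumptions of Section \ref{sec:prelim}, for every $\delta\in(0,1)$ there are $c_\delta,L_\delta>0$ such that, whenever $L_\delta T\leq n\leq N/L_\delta$,
\[
\inf_{\vartheta\in\Theta_n}\P\Big(\frac1{\sqrt n}\nF{\check\theta-\theta}\geq c_\delta\frac nT\Big)\geq1-\delta .
\]
\end{theorem}

\begin{proof}
Assume that $L_\delta\geq20$, and let $h=8T/n$. Put
\[
\zeta_k=\int_{t_k}^{t_{k+1}}\!\sqrt{Y_s}\dd B_s^J,\qquad
d_k=\int_{t_k}^{t_{k+1}}(m-\kappa Y_s-\theta X_s)\dd s,\qquad
\mathcal E=\sum_k(\zeta_k\zeta_k\tp-\bar Y_k\Id).
\]
Lemma \ref{lem:moments} and \eqref{model} give $\E|d_k|^2\leq Cn\Delta^2$ and $\E|X_{t_k}-X_{u_h(k)}|^2\leq Cnh$. Given $Y$, the $\zeta_k$ are independent with laws $\mathcal N(0,\bar Y_k\Id)$, so $\E(\nF{\mathcal E}^2)\leq Cn^2T^2/N$. Applying \eqref{inverse} on unit intervals and using convexity, we also get $\E(T/\int_0^TY_s\dd s)\leq C$. Thus, with probability at least $1-\delta$,
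\begin{equation}\label{event}
\begin{gathered}
\Delta\sum_k|X_{t_k}-X_{u_h(k)}|^2\leq C_\delta T^2,\qquad\sum_k|d_k|^2\leq C_\delta nT\Delta,\\
\nF{\mathcal E}\leq C_\delta\frac{nT}{\sqrt N},\qquad\int_0^TY_s\dd s\geq c_\delta T,
\end{gathered}
\end{equation}
where the constants do not depend on $L_\delta$. We work on this event.

Let $\Gamma=\Delta\sum_kX_{t_k}X_{t_k}\tp$. The vectors $X_{u_h(k)}$ span a space of dimension at most $2T/h=n/4$. By \eqref{count}, at least $n/2$ eigenvalues of $\Gamma$ are at most $4C_\delta T^2/n$. In the span of their eigenvectors, consider the vectors orthogonal to $X_0$, $X_T$, $\check m$, $\check\kappa$ and $\rho_{J1}$, and let $\Pi$ be the orthogonal projection onto this subspace. Then $\rank\Pi\geq n/2-5\geq n/4$ and $\nF{\Gamma\Pi}\leq4C_\delta T^2/\sqrt n$.

The normal equations give
\[
\sum_k(X_{t_{k+1}}-X_{t_k})X_{t_k}\tp=\Delta\sum_k(\check m-\check\kappa Y_{t_k})X_{t_k}\tp-\check\theta\,\Gamma .
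\]
Expanding $0=|\Pi X_T|^2-|\Pi X_0|^2$ as a telescoping sum, we deduce that
\begin{equation}\label{telescope}
\sum_k|\Pi(X_{t_{k+1}}-X_{t_k})|^2=2\tr(\check\theta\,\Gamma\Pi)\leq C_\delta\frac{T^2}{\sqrt n}\nF{\check\theta}.
\end{equation}
On the other hand, $\Pi(X_{t_{k+1}}-X_{t_k})=\Pi\rho_{JJ}\zeta_k+\Pi d_k$. By \eqref{class}, $\rho_{JJ}\tp\Pi\rho_{JJ}\succeq R^{-2}\Pi'$ for an orthogonal projection $\Pi'$ of the same rank as $\Pi$. So the left-hand side of \eqref{telescope} is at least
\[
\frac1{2R^2}\Big(\frac n4\int_0^TY_s\dd s-\sqrt n\,\nF{\mathcal E}\Big)-\sum_k|d_k|^2\geq nT\Big(c_\delta-C_\delta\sqrt{n/N}-C_\delta\Delta\Big).
\]
We have $n/N\leq L_\delta^{-1}$ and $\Delta=T/N\leq L_\delta^{-2}$. For large $L_\delta$ we therefore get $\nF{\check\theta}\geq c_\delta n^{3/2}/T$. Since $\nF\theta\leq R\sqrt n$ and $n/T\geq L_\delta$, the theorem follows after increasing $L_\delta$ once more.
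\end{proof}

\begin{remark}
Take $\nu=\frac12$, $T=\sqrt n$ and $\Delta=n^{-6}$, with $n$ running through the squares. The sampling conditions $\Delta\to0$, $T\to\infty$ and $N\Delta^2\to0$ of \cite[Theorem 4.1]{BDF2} all hold. In the norm $n^{-1/2}\nF\cdot$, the weighted CLSE converges at the minimax rate $n^{-1/4}$. On the same data, the error of the unweighted CLSE is at least of order $n^{1/2}$.
\end{remark}

\begin{remark}
Since $\nO\cdot\geq n^{-1/2}\nF\cdot$, Theorems \ref{thm:lower} and \ref{thm:clse} also hold for the operator norm. The upper bound is proved only for the Frobenius norm. The constants are not claimed to be uniform as $\nu\to1$, and the critical and supercritical cases of \cite{BDF2} are not treated here.
\end{remark}

\appendix
\section{Moment results}
The first lemma conditions on the volatility at the \emph{final} time. It shows that $X$ has moved little if $Y$ is now small.

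\begin{lemma}\label{lem:moments}
For all $\vartheta\in\Theta_n$ and $0\leq u\leq t$ with $t-u\leq1$,
\[
\E(|K_t|^2\mid Y_t)\leq Cn(1+Y_t)^2,\qquad\E(|K_t-K_u|^2\mid Y_t)\leq Cn(Y_t+t-u)^2 .
\]
\end{lemma}

\begin{proof}
Let $p=\rho_{J1}/\rho_{11}$ and $X'=X-pY$. Then
\begin{equation}\label{Xprime}
\mathrm dX'_s=(m'-\kappa'Y_s-\theta X'_s)\dd s+\sqrt{Y_s}\,\rho_{JJ}\dd B^J_s,
\end{equation}
with $m'=m-ap$ and $\kappa'=\kappa+\theta p-bp$. The vectors $p,m',\kappa'$ have norm at most $C\sqrt n$. Since $B^J$ is independent of $Y$, variation of constants and \eqref{class} give
\[
\E(|X'_s|^2\mid\F^Y)\leq Cn\Big(1+Y_0^2+\int_0^se^{-(s-r)/R}\,Y_r^2\dd r\Big).
\]
By reversibility and \eqref{cirmoments}, $\E(Y_r^2\mid Y_t)\leq C\big(Y_t+((t-r)\wedge1)\big)^2$ for $r\leq t$. Hence $\E(|X'_s|^2\mid Y_t)\leq Cn(1+Y_t)^2$ for all $s\leq t$, which proves the first bound. Integrating \eqref{Xprime} over $[u,t]$, we then get
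\[
\E(|X'_t-X'_u|^2\mid Y_t)\leq Cn\big((t-u)^2(1+Y_t)^2+(t-u)(Y_t+t-u)\big)\leq Cn(Y_t+t-u)^2 .
\]
Together with $\E((Y_t-Y_u)^2\mid Y_t)\leq C(Y_t+t-u)^2$, this proves the second bound.
\end{proof}

\begin{lemma}\label{lem:residual}
For all $\vartheta\in\Theta_n$, relation \eqref{regression} holds with a deterministic matrix $\beta$ whose last $n$ columns form $g(\theta)$, and $\E(|e_k|^2\mid\F_{t_k})\leq Cn\Delta(Y_{t_k}+\Delta)$.
\end{lemma}

\begin{proof}
We apply variation of constants on $[t_k,t_{k+1}]$. Since $\E(Y_s\mid\F_{t_k})$ is affine in $Y_{t_k}$, with coefficients depending only on $s-t_k$, we obtain \eqref{regression} with
\[
e_k=\int_{t_k}^{t_{k+1}}e^{-(t_{k+1}-s)\theta}\Big(\sqrt{Y_s}\,\tilde\rho\dd B_s-\kappa\big(Y_s-\E(Y_s\mid\F_{t_k})\big)\dd s\Big).
\]
The bound follows from It\^o's isometry, \eqref{class} and \eqref{cirmoments}.
\end{proof}

\section{About the CIR process}
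We first recall some classical facts, see \cite{CIR,DFS} and \cite[Section 2.7.3]{BGL}. Let $\gamma_s$ denote a gamma variable with shape $s$ and scale one, and let $\varsigma_t=\rho_{11}^2(1-e^{-bt})/(2b)$. Under $\P_y$ and for $t>0$,
\begin{equation}\label{transition}
Y_t\ \text{has the law of}\ \varsigma_t\,\gamma_{\nu+Z},\qquad\text{where $Z$ is Poisson with mean }ye^{-bt}/\varsigma_t .
\end{equation}
In particular, $\E_y(e^{-Y_t/\ell})=(1+\varsigma_t/\ell)^{-\nu}\exp(-ye^{-bt}/(\ell+\varsigma_t))$ for $\ell>0$, and
\begin{equation}\label{cirmoments}
\E_y(Y_t^2)\leq C\big(y+(t\wedge1)\big)^2,\qquad\Var_y(Y_t)\leq Ct(y+t).
\end{equation}
The invariant law is that of $\varsigma_\infty\gamma_\nu$. The stationary process is reversible, and its generator, a Laguerre operator, has spectral gap $b$. By the Markov property, if $F$ and $F'$ are square integrable functions of $(Y_r)_{r\leq s}$ and of $(Y_r)_{r\geq s+t}$ respectively, then
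\begin{equation}\label{mixing}
|\Cov(F,F')|\leq e^{-bt}\sqrt{\Var(F)\Var(F')}.
\end{equation}
Finally, for $\lambda>0$,
\begin{equation}\label{riccati}
\E_y\big(e^{-\lambda\int_0^hY_s\dd s}\big)=e^{-y\varphi(h)-a\int_0^h\varphi(t)\dd t},\qquad\varphi'=\lambda-b\varphi-\tfrac12\rho_{11}^2\varphi^2,\quad\varphi(0)=0 .
\end{equation}

\begin{lemma}
For $y\geq0$ and $0<\ell\leq h\leq1$,
\begin{align}
\E_y\Big(\Big(\int_0^hY_s\dd s\Big)^{-1}\Big)&\leq\frac C{h(y+h)},\label{inverse}\\
\P\Big(\min_{0\leq s\leq h}Y_s\leq\ell\Big)&\leq Ch\Big(\int_0^h(\ell+t)^{-\nu}\dd t\Big)^{-1}.\label{hit}
\end{align}
\end{lemma}

\begin{proof}
The function $\varphi$ in \eqref{riccati} increases, and $\varphi'\geq\lambda/2$ as long as $\varphi\leq c(\lambda\wedge\sqrt\lambda)$. Thus $\varphi(t)\geq c(\lambda t\wedge\sqrt\lambda)$ for $t\leq1$, and the Laplace transform in \eqref{riccati} is at most $\exp(-c(y+h)(\lambda h\wedge\sqrt\lambda))$. Integrating over $\lambda\in(0,\infty)$ gives \eqref{inverse}.

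For $y\leq\ell$ we have $\E_y(e^{-Y_t/\ell})\geq c\ell^\nu(\ell+t)^{-\nu}$. The strong Markov property at the first visit to $[0,\ell]$ and stationarity give
\[
\P\Big(\min_{0\leq s\leq h}Y_s\leq\ell\Big)\,c\ell^\nu\int_0^h(\ell+t)^{-\nu}\dd t\leq\E\Big(\int_0^{2h}e^{-Y_t/\ell}\dd t\Big)\leq Ch\ell^\nu,
\]
which is \eqref{hit}.
\end{proof}

\end{document}
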